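\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}

\title{The law of large numbers for the friendship paradox index with an arbitrary node density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The friendship paradox index of a graph is the average amount by which the mean degree of a node's neighbors exceeds its own degree. Yuan proved a weak law of large numbers for this index in random geometric graphs on the circle, for node densities that are bounded away from zero and have a bounded fourth derivative. We prove the law for every probability density $f$ on $\R^d$ or on the flat torus, assuming only that the connection radius satisfies $r_n\to0$ and $nr_n^d\to\infty$. We also give an exact formula for the mean and an exponential deviation bound. For the uniform density on the torus and a fixed relative deviation, the exponent has the correct order up to a factor $\log n$. The three sparsity regimes found by Yuan persist whenever $\nabla f\in L^2$, and this condition is necessary if $d=1$ or if $f$ is bounded. In dimension one, the convergence is almost sure for every nonconstant density with $\int f\log^+f<\infty$.
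\end{abstract}

\section{Introduction}\label{intro}

Feld \cite{F91} observed that people have, on average, fewer friends than their friends do. One way to measure the effect is to subtract the degree of each node from the mean degree of its neighbors and to average over the $n$ nodes \cite{CKN21}. The result is the friendship paradox index $\F_n$.

In sparse random graphs, the friendship paradox and related degree statistics have been studied through local convergence \cite{HHP,PH26}, and large deviations have been obtained on Galton--Watson trees \cite{HP26}. For a dense uniform random geometric graph (RGG), Yuan \cite{Y24} found a non-normal limit law for $\F_n$. The work closest to ours is Yuan \cite{Y26}. It treats RGGs on the circle with radius $r_n\to0$, $nr_n\to\infty$, and a node density $f$ that is bounded away from zero and has a bounded fourth derivative. Its main theorem is that $\F_n/\E[\F_n]\to1$ in probability, with\footnote{In \cite{Y26} the error in \eqref{yuan} is written as an additive $o(1)$. The Taylor remainder behind it is $O(nr_n^5)$, so we quote the formula as an asymptotic equivalence.}
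\begin{equation}\label{yuan}
\E[\F_n]\sim\frac{nr_n^3}{3}\int_0^1 f'(x)^2\,dx+\frac14 .
\end{equation}
Thus there are three regimes, according to whether $nr_n^3$ tends to zero, to a positive constant or to infinity. Positivity and four derivatives are also assumed in recent work on three-vertex statistics of RGGs on manifolds \cite{HNS26}.

These hypotheses exclude a normal sample, a uniform sample from an interval, and every density with a zero, a jump or a pole. They are hard to remove from a Taylor expansion, because $\F_n$ has degrees in its denominators and a node of small degree next to a crowded region has a large index. In this paper we remove them altogether, in every fixed dimension $d$. For $r_n\to0$ and $nr_n^d\to\infty$, Theorems \ref{mainthm} and \ref{sharp} give the following.
\begin{enumerate}
\item For every density on $\R^d$ or on the torus, $\F_n/\E[\F_n]\to1$ in every $L^q$, $q<\infty$, with an exponential deviation bound. Moreover $\E[\F_n]=n\En_{r_n}(f)+\gamma_d+o(1)$ for an explicit energy $\En_r(f)$ and an explicit constant $\gamma_d$.
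\item Formula \eqref{yuan} and its $d$-dimensional version hold whenever $\nabla f\in L^2$. If $d=1$ or $f$ is bounded, this condition is necessary for $\F_n$ to stay bounded in probability throughout the intermediate regime.
\item If $\int f\log^+f<\infty$, a strong law holds for polynomially small radii. It holds for all the above radii if, in addition, $f$ is nonconstant and either $d=1$ or $\nabla f\in L^2$.
\item For the uniform density on the torus and a fixed relative deviation, the exponent in the deviation bound is of the correct order when $r_n^d\ge n^{-1/2}$, and within a factor $\log n$ otherwise. For this density we determine exactly which radii give summable deviation probabilities.
\end{enumerate}

The law of large numbers rests on a deterministic bound for the effect of deleting a node (Lemma \ref{deletion}), which we combine with the moment method of Boucheron, Bousquet, Lugosi and Massart \cite{BBLM}. Self-bounding inequalities of a similar kind were used for edge and subgraph counts of RGGs by Bachmann and Peccati \cite{BP} and by Bachmann and Reitzner \cite{BR}. The second result is an analogue of the Bourgain--Brezis--Mironescu characterization of Sobolev spaces \cite{BBM}. Its converse part needs separate arguments, because $\En_r(f)$ compares only local averages of $f$, and only at points where $f$ is positive.

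Section \ref{pre} sets up the model and states the lemmas. Sections \ref{mean} and \ref{moments} treat the expectation and the central moments of $\F_n$. The main theorems are in Section \ref{lln}, and the lemmas are proved in Section \ref{proofs}.

\medskip
Notations: The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $a_n\sim b_n$ if $a_n/b_n\to1$; for nodes, $i\sim j$ means adjacency. $I[E]$ is the indicator of $E$, $|A|$ is Lebesgue measure, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. The closed ball $B(x,r)$ has volume $v_r=\omega_dr^d$, and $g_r(x)$ is the average of a function $g$ over this ball. Derivatives of densities are distributional. We say that $Z_n\to1$ \emph{completely} if $\sum_n\PP(|Z_n-1|>\epsilon)<\infty$ for all $\epsilon>0$. This implies almost sure convergence under any coupling of the $Z_n$.

\section{Preliminaries}\label{pre}

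Consider a simple graph on $\{1,\dots,n\}$ with degrees $D_1,\dots,D_n$ and maximum degree $D_{\max}$.

\begin{Definition}
Put $\Delta_i=D_i^{-1}\sum_{j\sim i}(D_j-D_i)$ if $D_i\ge1$, and $\Delta_i=0$ otherwise. The friendship paradox index is $\F_n=n^{-1}\sum_i\Delta_i$.
\end{Definition}

Let $\phi(t)=2\cosh t-2$. Grouping the terms by edges, as in \cite{CKN21}, gives
\begin{equation}\label{edgesum}
S:=n\F_n=\sum_{i<j,\ i\sim j}\frac{(D_i-D_j)^2}{D_iD_j}=\sum_{i<j,\ i\sim j}\phi(\log D_i-\log D_j).
\end{equation}

Let $\X$ be $\R^d$ or the flat torus $\T^d=\R^d/\mathbb Z^d$, with distance $|x-y|$. We always take $0<r\le1/8$, so that balls of radius $2r$ in the torus are isometric to Euclidean balls.

\begin{Definition}
Let $X_1,\dots,X_n$ be independent points of $\X$ with law $\mu(dx)=f(x)\,dx$. In the random geometric graph $\mathcal G_n(f,r)$, distinct nodes $i,j$ are adjacent if $|X_i-X_j|\le r$.
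\end{Definition}

\begin{Assumption}\label{A}
The graph is $\mathcal G_n(f,r_n)$, where $f$ is a fixed probability density on $\X$, $r_n\to0$ and $nr_n^d\to\infty$.
\end{Assumption}

For $\X=\T^1$, this is the assumption of \cite{Y26} with all conditions on $f$ deleted.

Let $p(x)=\mu(B(x,r))=v_rf_r(x)$, which is positive $\mu$-a.e., and let $\rho(r)=\sup_xp(x)$. Since $f$ is integrable, $\rho(r)\to0$ as $r\to0$. Put $w_r=f/f_r$, with $w_r=0$ where $f_r=0$. The energy of $f$ at scale $r$ is
\begin{align}
\En_r=\En_r(f)&=\frac12\iint_{|x-y|\le r}\frac{(p(x)-p(y))^2}{p(x)p(y)}\,\mu(dx)\mu(dy)\label{energy}\\
&=\frac12\iint_{|x-y|\le r}(f_r(x)-f_r(y))^2w_r(x)w_r(y)\,dx\,dy.\label{energy2}
\end{align}
By symmetry,
\begin{equation}\label{energy3}
\En_r=\iint_{|x-y|\le r}\Big(\frac{p(y)}{p(x)}-1\Big)\mu(dx)\mu(dy)\le\rho(r).
\end{equation}
With $U,U'$ independent and uniform in the unit ball of $\R^d$, define
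\[
\gamma_d=\PP(|U-U'|>1),\qquad \kappa_d=\frac12\int_{|z|\le1}z_1^2\,dz=\frac{\omega_d}{2(d+2)}.
\]
In particular $\gamma_1=1/4$ and $\kappa_1=1/3$. We shall often use that, at a Lebesgue point $z$ of $f$ and for fixed $L$,
\begin{equation}\label{leb}
\mu(A)=f(z)|A|+o(r^d)\quad\text{uniformly over Borel sets }A\subset B(z,Lr),\text{ as }r\to0.
\end{equation}

The first lemma takes the place of a lower bound on $f$. Its integral form is a standard tool in distribution-free kernel regression; see Devroye and Wagner \cite{DW}.

\begin{Lemma}\label{cover}
Let $K=9^d$. For every $z\in\X$, every configuration of points and every node $i$,
\[
\int_{B(z,2r)}\frac{\mu(dx)}{p(x)}\le K,\qquad \sum_{j\sim i}\frac1{D_j}\le K.
\]
\end{Lemma}

The next lemma bounds the total influence of the nodes on $S$ in terms of $S$ itself.

\begin{Lemma}\label{deletion}
Let $S^{(k)}$ be the edge sum in \eqref{edgesum} for the graph with node $k$ deleted. For every configuration of points,
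\[
\max_k|S-S^{(k)}|\le C(1+D_{\max}),\qquad \sum_{k=1}^n(S-S^{(k)})^2\le C(D_{\max}S+n).
\]
\end{Lemma}

The differences $S-S^{(k)}$ take both signs, so we need the following variant of \cite[Theorems 3 and 4]{BBLM}.

\begin{Lemma}\label{moment}
Let $Z,Z_1,\dots,Z_n$ be bounded functions of independent variables $X_1,\dots,X_n$, where $Z_i$ does not depend on $X_i$. Put $V=\sum_i(Z-Z_i)^2$ and $H=\max_i|Z-Z_i|$. For every integer $q\ge2$,
\[
\|Z-\E Z\|_q\le\sqrt{2eq\|V\|_{q/2}}+q\|H\|_q .
\]
\end{Lemma}

The remaining lemmas describe the energy as $r\to0$.

\begin{Lemma}\label{sobolev}
If $\nabla f\in L^2(\X)$, then $r^{-d-2}\En_r(f)\to\kappa_d\int|\nabla f|^2$.
\end{Lemma}

\begin{Lemma}\label{converse1}
If $d=1$ and $\liminf_{r\to0}r^{-3}\En_r(f)<\infty$, then $f'\in L^2(\X)$.
\end{Lemma}

\begin{Lemma}\label{conversed}
If $f$ is bounded and $\limsup_{r\to0}r^{-d-2}\En_r(f)<\infty$, then $\nabla f\in L^2(\X)$.
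\end{Lemma}

\section{The expectation of the friendship paradox}\label{mean}

Once both ends of an edge are fixed, the denominator in $\Delta_1$ is one plus a binomial variable. The expectation can therefore be computed exactly. Let $a(x,y)=\mu(B(x,r)\setminus B(y,r))$ and $\underline p(z)=\min_{x\in B(z,2r)}p(x)$.

\begin{Proposition}\label{propmean}
For $\mathcal G_n(f,r)$ with any density $f$ and $n\ge4$,
\begin{equation}\label{exact}
\E[\F_n]=(n-1)\En_r(f)+\int\Gamma_r(x)\,\mu(dx)-R_{n,r},
\end{equation}
where $\Gamma_r(x)=p(x)^{-2}\int_{B(x,r)}a(x,y)\,\mu(dy)\in[0,1]$ and
\[
R_{n,r}=\iint_{|x-y|\le r}\Big[(n-1)\frac{a(y,x)}{p(x)}(1-p(x))^{n-2}+\frac{a(x,y)}{p(x)^2}(1-p(x))^{n-1}\Big]\mu(dx)\mu(dy).
\]
The remainder satisfies
\begin{equation}\label{rem}
0\le R_{n,r}\le(2K+1)\int e^{-n\underline p(z)/4}\mu(dz).
\end{equation}
Under Assumption \ref{A}, $\E[\F_n]=n\En_{r_n}(f)+\gamma_d+o(1)$.
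\end{Proposition}

\begin{proof}[Proof of Proposition \ref{propmean}]
By exchangeability, $\E[\F_n]$ is $n-1$ times the expectation of $(D_2-D_1)/D_1$ on the event $1\sim2$. Condition on $X_1=x$ and $X_2=y$ with $|x-y|\le r$. Write $p=p(x)$, $a=a(x,y)$ and $b=a(y,x)$. Then $N=D_1-1$ is binomial with parameters $n-2$ and $p$, and
\[
\E\Big[\frac1{1+N}\Big]=\frac{1-(1-p)^{n-1}}{(n-1)p},\qquad
\E[D_2-D_1\mid N]=(n-2-N)\frac b{1-p}-N\frac ap .
\]
If $p=1$, then $b=0$ and the term containing $b$ is omitted. Hence the conditional expectation of $(D_2-D_1)/D_1$ is
\[
\frac{b-a}p-\frac bp(1-p)^{n-2}+\frac a{p^2}\cdot\frac{1-(1-p)^{n-1}}{n-1}.
\]
Since $b-a=p(y)-p(x)$, integrating and using \eqref{energy3} gives \eqref{exact}.

For $|x-y|\le r$ we have $a(y,x)\le\mu(B(x,2r))$. The first term of $R_{n,r}$ is thus at most
\[
n\int\mu(B(x,2r))e^{-np(x)/2}\mu(dx)=\int\mu(dz)\int_{B(z,2r)}np(x)e^{-np(x)/2}\,\frac{\mu(dx)}{p(x)}.
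\]
By $te^{-t/2}\le2e^{-t/4}$ and Lemma \ref{cover}, this is at most $2K\int e^{-n\underline p/4}d\mu$. Since $a(x,y)\le p(x)$, the second term is at most $\int(1-p)^{n-1}d\mu$. This proves \eqref{rem}.

Now let Assumption \ref{A} hold. For $\mu$-a.e.\ $z$, the point $z$ is a Lebesgue point with $f(z)>0$. There \eqref{leb} gives $n\underline p(z)\sim f(z)nv_{r_n}\to\infty$. It also gives $\Gamma_{r_n}(z)\to\gamma_d$, since $\Gamma_r(z)$ is the probability that two independent points from $\mu$ conditioned on $B(z,r)$ are more than $r$ apart. By dominated convergence, $R_{n,r_n}\to0$ and $\int\Gamma_{r_n}d\mu\to\gamma_d$. Finally, $\En_{r_n}\to0$ by \eqref{energy3}, so $n-1$ may be replaced by $n$.
\end{proof}

\section{The central moments of the friendship paradox}\label{moments}

The bounds of this section hold for each finite $n$. Apart from the mean, the density enters them only through $\rho(r)$.

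\begin{Proposition}\label{propconc}
Consider $\mathcal G_n(f,r)$ with any density $f$, and put $M=1+\E[\F_n]$. For every integer $q\ge2$,
\begin{equation}\label{mombound}
\|\F_n-\E[\F_n]\|_q\le C\big(\sqrt{\alpha_qM}+\alpha_q\big),\qquad \alpha_q=q\Big(\rho(r)+\frac{q+\log n}n\Big).
\end{equation}
For every $0<t\le1$,
\begin{equation}\label{tailbound}
\PP\big(|\F_n-\E[\F_n]|>tM\big)\le8\exp\Big(-ct^2\min\Big\{\frac M{\rho(r)},\sqrt{nM}\Big\}\Big).
\end{equation}
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{propconc}]
Write $\rho=\rho(r)$. Given $X_i$, the degree $D_i$ is binomial with success probability at most $\rho$, so $\E[e^{D_i}]\le e^{2n\rho}$. A union bound gives $\PP(D_{\max}>2n\rho+\log n+u)\le e^{-u}$ for $u\ge0$. Therefore
\[
q\|1+D_{\max}\|_q\le q(1+2n\rho+\log n+q)\le2n\alpha_q .
\]
Let $x=\|\F_n-\E[\F_n]\|_q$, so that $\|S\|_q\le n(x+M)$. Take $Z=S$ and $Z_k=S^{(k)}$ in Lemma \ref{moment}. By Lemma \ref{deletion} and the Cauchy--Schwarz inequality,
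\[
q\|H\|_q\le Cn\alpha_q,\qquad q\|V\|_{q/2}\le Cq\big(\|D_{\max}\|_q\|S\|_q+n\big)\le Cn^2\alpha_q(x+M).
\]
Thus $x\le C\sqrt{\alpha_q(x+M)}+C\alpha_q$. Solving for $x$ gives \eqref{mombound}.

Let $\Lambda$ be the minimum in \eqref{tailbound}, and let $q=\lfloor c_0t^2\Lambda\rfloor$ with $0<c_0\le1$. If $q<2$, then $8e^{-c_0t^2\Lambda}>1$ and there is nothing to prove. Otherwise $\alpha_q\le3c_0t^2M$, because $M\ge1$ and $\log n\le\sqrt n$. For $c_0$ small in terms of $d$, \eqref{mombound} gives $x\le tM/e$. By Markov's inequality, the probability in \eqref{tailbound} is at most $e^{-q}\le e^{1-c_0t^2\Lambda}$.
\end{proof}

Geometry is used here only through the second inequality of Lemma \ref{cover}. Proposition \ref{propconc} therefore holds for any probability measure on a separable metric space in which each ball of radius $r$ is covered by $K$ sets of diameter at most $r$, with constants depending only on $K$.

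\section{The law of large numbers for the friendship paradox}\label{lln}

We can now state the main result.

\begin{Theorem}\label{mainthm}
Let Assumption \ref{A} hold, and write $m_n=\E[\F_n]$.
\begin{enumerate}
\item[(a)] We have $m_n=n\En_{r_n}(f)+\gamma_d+o(1)$, and $\F_n/m_n\to1$ in $L^q$ for every $q<\infty$. For all large $n$ and all $0<\epsilon\le1$,
\begin{equation}\label{maintail}
\PP\Big(\Big|\frac{\F_n}{m_n}-1\Big|>\epsilon\Big)\le8\exp\Big(-c\epsilon^2\min\Big\{\frac{m_n}{\rho(r_n)},\sqrt{nm_n}\Big\}\Big).
\end{equation}
\item[(b)] If $\nabla f\in L^2(\X)$, then
\begin{equation}\label{mainmean}
m_n\sim\kappa_d\,nr_n^{d+2}\int_{\X}|\nabla f|^2+\gamma_d .
\end{equation}
\item[(c)] Suppose $\nabla f\notin L^2(\X)$. If $d=1$, then $\F_n\to\infty$ in probability whenever $\liminf nr_n^3>0$. If $d\ge2$ and $f$ is bounded, there are radii with $nr_n^{d+2}\to1$ for which $\F_n$ is not bounded in probability.
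\item[(d)] Suppose $\int f\log^+f<\infty$. Then $\F_n/m_n\to1$ completely, and hence almost surely, in each of the following cases: \emph{(i)} $r_n=O(n^{-\delta})$ for some $\delta>0$; \emph{(ii)} $f$ is not a.e.\ constant on $\X$, and either $d=1$ or $\nabla f\in L^2(\X)$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{mainthm}]
(a) Proposition \ref{propmean} gives the expansion of $m_n$. In particular $m_n\ge\gamma_d/2$, and so $m_n/(1+m_n)\ge\gamma_d/3$, for large $n$. For fixed $q$ we have $\alpha_q\to0$, so \eqref{mombound} gives convergence in $L^q$. Taking $t=\epsilon m_n/(1+m_n)$ in \eqref{tailbound} gives \eqref{maintail}.

(b) If $\int|\nabla f|^2>0$, combine (a) with Lemma \ref{sobolev}. Otherwise $f$ is constant and $\En_r=0$.

(c) For $d=1$, Lemma \ref{converse1} gives $r_n^{-3}\En_{r_n}\to\infty$, and we apply (a). For bounded $f$, Lemma \ref{conversed} gives $s_k\downarrow0$ with $s_k^{-d-2}\En_{s_k}\to\infty$. We may assume that the integers $n_k=\lceil s_k^{-d-2}\rceil$ are distinct. Take $r_{n_k}=s_k$, and $r_n=n^{-1/(d+2)}$ for all other large $n$. By (a), $\F_{n_k}\to\infty$ in probability.

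(d) By \eqref{maintail}, it is enough to show that $\rho(r_n)\log n=o(m_n)$. Splitting $f$ at height $v_r^{-1/2}$ gives
\[
\rho(r)\le v_r^{1/2}+\frac2{\log(1/v_r)}\int_{\{f>v_r^{-1/2}\}}f\log f=o\Big(\frac1{\log(1/r)}\Big).
\]
This settles case (i). In case (ii), it settles the indices $n$ with $r_n\le n^{-1/(2d+4)}$. Lemmas \ref{sobolev} and \ref{converse1} show that $\liminf_{r\to0}r^{-d-2}\En_r>0$ in case (ii). Along the remaining indices, $m_n$ is therefore eventually at least a positive multiple of $nr_n^{d+2}\ge\sqrt n$, while $\rho(r_n)\le1$.
\end{proof}

For $\X=\T^1$, parts (a) and (b) contain the weak law of \cite{Y26} and formula \eqref{yuan}. For each nonuniform density allowed there, the minimum in \eqref{maintail} is at least a positive multiple of $\min\{r_n^{-1}+nr_n^2,\sqrt n\}\ge n^{1/3}$, whatever the radii.

The next theorem shows that the exponent in \eqref{maintail} cannot be much improved, and that the constant density must be excluded from the complete convergence in (d)(ii).

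\begin{Theorem}\label{sharp}
Let Assumption \ref{A} hold with $f\equiv1$ on $\T^d$. For each $0<\epsilon\le1$ and all large $n$,
\[
e^{-C\min\{\epsilon r_n^{-d},\,\sqrt{\epsilon n}\log n\}}\le\PP\Big(\Big|\frac{\F_n}{m_n}-1\Big|>\epsilon\Big)\le8e^{-c\epsilon^2\min\{r_n^{-d},\,\sqrt n\}}.
\]
Consequently, $\F_n/m_n\to1$ completely if and only if $\sum_n\exp(-\delta r_n^{-d})<\infty$ for every $\delta>0$. For nonincreasing $r_n$, this is equivalent to $r_n^d\log n\to0$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $r=r_n$ and $v=v_r$. Here $\rho(r)=v$ and $m_n\to\gamma_d$, so the upper bound follows from \eqref{maintail}.

For the lower bound, let $\theta=A/\sqrt n$ with $A>0$ fixed, and let $\widetilde\PP$ be the law of a sample of size $n$ from the density
\[
g(x)=1-\theta+\theta v^{-1}I[x\in B(0,r)].
\]
For this density, $p(x)=(1-\theta)v+\theta|B(x,r)\cap B(0,r)|/v$, and $p\le vg$ on $B(0,r)$. Restricting \eqref{energy} to this ball gives
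\[
\En_r(g)\ge\frac1{2v^2}\iint_{x,y\in B(0,r),\ |x-y|\le r}(p(x)-p(y))^2\,dx\,dy=c_1\theta^2,
\]
where $c_1>0$ depends only on $d$, by scaling. Next, $\Gamma_r=\gamma_d$ outside $B(0,2r)$, a ball of mass at most $2^dv+\theta\to0$. Also $\underline p\ge v/2$ for large $n$, so $R_{n,r}\to0$ by \eqref{rem}. Choose $A^2=3\epsilon/c_1$. Then \eqref{exact} gives $\widetilde\E[\F_n]\ge\gamma_d+3\epsilon+o(1)$. Since $\sup p\le v+\theta\to0$, Proposition \ref{propconc} shows that $E_n=\{\F_n>\gamma_d+2\epsilon\}$ satisfies $\widetilde\PP(E_n)\to1$.

By Jensen's inequality, $\int\log g\le0$. The relative entropy of $\widetilde\PP$ with respect to $\PP$ is therefore
\[
n\int g\log g\le n\theta\log(1+\theta/v)\le\min\{A^2/v,\ A\sqrt n\log n\}
\]
for large $n$. It is at least the relative entropy of the two laws of $I[E_n]$, hence at least $\widetilde\PP(E_n)\log(1/\PP(E_n))-\log2$. For large $n$, the event $E_n$ implies $\F_n>(1+\epsilon)m_n$. This proves the lower bound.

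The summability criterion follows from the two bounds, and it holds if $r_n^d\log n\to0$. Conversely, if $r_n$ is nonincreasing, summability forces $n\exp(-\delta r_n^{-d})\to0$ for every $\delta>0$, and so $r_n^d\log n\to0$.
\end{proof}

In dimension one, Theorem \ref{mainthm} describes the intermediate regime for all densities. We record this together with two examples outside the scope of \cite{Y26}.

\begin{Corollary}\label{cor}
Let Assumption \ref{A} hold with $d=1$.
\begin{enumerate}
\item[(a)] If $nr_n^3\to\lambda\in(0,\infty)$, then $\F_n\to\frac14+\frac\lambda3\int(f')^2$ in probability, where the integral is read as $+\infty$ if $f'\notin L^2(\X)$.
\item[(b)] For the standard normal density, $\F_n\sim\frac14+\frac{nr_n^3}{12\sqrt\pi}$ almost surely.
\item[(c)] For the uniform density on $[0,1]\subset\R$, $\F_n\sim\frac14+\big(\frac56-\log2\big)nr_n^2$ almost surely.
\end{enumerate}
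\end{Corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
Parts (a) and (b) are cases of Theorem \ref{mainthm}, with $\int(f')^2=1/(4\sqrt\pi)$ in (b). In (c), $p(x)=2r-(r-x)_+-(r-1+x)_+$ on $[0,1]$. The two endpoints contribute equally to \eqref{energy3}, so
\[
\En_r=2\Big(\frac{r^2}2-\int_0^r\frac{r^2/2}{r+x}\,dx-\int_r^{2r}\frac{(2r-x)^2/2}{2r}\,dx\Big)=\Big(\frac56-\log2\Big)r^2 .
\]
Now apply parts (a) and (d) of Theorem \ref{mainthm}.
\end{proof}

Thus the endpoints of the interval move the transition from $r_n=n^{-1/3}$ to $r_n=n^{-1/2}$. For a beta density on $\R$, the limit in (a) is finite exactly when both parameters exceed $3/2$. We do not know whether the conclusion of Theorem \ref{mainthm}(c) extends to unbounded densities in dimension $d\ge2$.

\section{Proof of lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{cover}}

By comparing volumes, a maximal $r/2$-separated subset of $B(z,2r)$ has at most $9^d$ points. So $B(z,2r)$ can be partitioned into at most $K$ Borel sets of diameter at most $r$. On such a set $A$ we have $p\ge\mu(A)$, so $A$ contributes at most $1$ to the integral. Now take $z=X_i$. If $A$ contains $k$ neighbors of $i$, each is adjacent to $i$ and to the other $k-1$. Each has degree at least $k$, so $A$ contributes at most $1$ to the sum. \qed

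\subsection{Proof of Lemma \ref{deletion}}

For $i\sim j$, let $\phi_{ij}=\phi(\log D_i-\log D_j)$. Put $s_i=\sum_{j\sim i}\phi_{ij}$ and $h_i=\sqrt{s_i(s_i+4D_i)}$. Then $\sum_is_i=2S$. Since $\phi_{ij}\le D_i/D_j+D_j/D_i$, Lemma \ref{cover} gives
\begin{equation}\label{si}
s_i\le(K+1)D_{\max},\qquad h_i^2\le(K+5)D_{\max}s_i .
\end{equation}
We have $(\phi')^2=\phi(\phi+4)$, and $\phi''(t+\delta)\le2(\phi(t)+2)$ for $|\delta|\le\log2$. For such $\delta$, Taylor's formula gives
\begin{equation}\label{taylor}
|\phi(t+\delta)-\phi(t)|\le|\delta||\phi'(t)|+\delta^2(\phi(t)+2)\le2|\delta|\sqrt{\phi(t)(\phi(t)+4)}+2\delta^2 .
\end{equation}

Deleting node $k$ removes edges of total weight $s_k$. Consider a remaining edge $\{i,j\}$. If $i\sim k$, then $D_i\ge2$, and $\log D_i$ decreases by $\delta_i=\log(D_i/(D_i-1))\le\min\{\log2,2/D_i\}$. Otherwise it decreases by $\delta_i=0$. The argument of $\phi$ changes by $\delta=\delta_j-\delta_i$, where $|\delta|\le\min\{\log2,\delta_i+\delta_j\}$ and $\delta^2\le\delta_i^2+\delta_j^2$. Summing \eqref{taylor} over the remaining edges and using the Cauchy--Schwarz inequality, we get
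\begin{align*}
|S-S^{(k)}|&\le s_k+\sum_{i\sim k}\sum_{j\sim i}\Big(\frac4{D_i}\sqrt{\phi_{ij}(\phi_{ij}+4)}+\frac8{D_i^2}\Big)
\le s_k+4\sum_{i\sim k}\frac{h_i}{D_i}+8K .
\end{align*}
The first assertion follows from \eqref{si} and Lemma \ref{cover}. For the second, Lemma \ref{cover} and the Cauchy--Schwarz inequality give
\[
\sum_k\Big(\sum_{i\sim k}\frac{h_i}{D_i}\Big)^2\le K\sum_k\sum_{i\sim k}\frac{h_i^2}{D_i}=K\sum_ih_i^2 .
\]
Hence $\sum_k(S-S^{(k)})^2\le3\sum_ks_k^2+48K\sum_ih_i^2+192K^2n$, and \eqref{si} completes the proof. \qed

\subsection{Proof of Lemma \ref{moment}}

We follow the inductive method of \cite{BBLM}. It uses the tensorization inequality of Lata{\l}a and Oleszkiewicz \cite{LO}, in the following form \cite[Section 3.1 and Lemma 2]{BBLM}. Let $\Phi(u)=u^\beta$ with $1<\beta\le2$. If $U,U_1,\dots,U_n$ are bounded nonnegative functions of $X_1,\dots,X_n$ and $U_i$ does not depend on $X_i$, then
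\begin{equation}\label{LO}
\E\Phi(U)-\Phi(\E U)\le\sum_i\E\big[\Phi(U)-\Phi(U_i)-\Phi'(U_i)(U-U_i)\big].
\end{equation}

Put $Y=|Z-\E Z|$, $Y_i=|Z_i-\E Z|$, $y_k=\|Y\|_k$, $v=\|V\|_{q/2}$ and $b=\|H\|_q$. We show that
\begin{equation}\label{ind}
y_k^2\le2ekv+q^2b^2\qquad(k=2,\dots,q).
\end{equation}
For $k=2$, this follows from the Efron--Stein inequality $y_2^2\le\E V$ \cite[(3.6)]{BBLM}. For $k\ge3$, apply \eqref{LO} with $\beta=k/(k-1)$, $U=Y^{k-1}$ and $U_i=Y_i^{k-1}$. The expression in square brackets equals
\[
\int_{Y_i}^Ykt^{k-2}(t-Y_i)\,dt\le\frac k2(Z-Z_i)^2(Y+H)^{k-2}.
\]
By H\"older's inequality, $y_k^k-y_{k-1}^k\le\frac k2v(y_k+b)^{k-2}$.

If $y_k\le qb$ or $y_k^2\le ekv$, then \eqref{ind} holds. Otherwise $(y_k+b)^{k-2}\le ey_k^{k-2}$, and $x=1-y_{k-1}^2/y_k^2\in[0,1]$ satisfies
\[
\frac{kx/2}{1+kx/2}\le1-(1-x)^{k/2}\le\frac{ekv}{2y_k^2}\le\frac12 .
\]
It follows that $kx/2\le ekv/y_k^2$, that is, $y_k^2\le y_{k-1}^2+2ev$. This proves \eqref{ind} by induction. \qed

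\subsection{Proof of Lemma \ref{sobolev}}

By \eqref{energy2} and Fubini's theorem, $r^{-d-2}\En_r=\int e_r(z)\,dz$, where
\[
e_r(z)=\frac1{2v_rr^{d+2}}\int_{B(z,r)}\int_{B(x,r)}(f_r(x)-f_r(y))^2w_r(x)w_r(y)\,dy\,dx .
\]
The function $f_r$ is $C^1$, with $\nabla f_r=(\nabla f)_r$. Let $A_r(z)$ be the average of $|\nabla f|$ over $B(z,3r)$. Then $|\nabla f_r|\le3^dA_r(z)$ on $B(z,2r)$. By Lemma \ref{cover}, $\int_{B(z,2r)}w_r\le Kv_r$. Hence $e_r(z)\le CA_r(z)^2$, and $\sup_rA_r^2$ is integrable by the Hardy--Littlewood maximal theorem. It remains to show that $e_r(z)\to\kappa_d|\nabla f(z)|^2$ a.e.

Let $z$ be a Lebesgue point of both $f$ and $\nabla f$. If $\nabla f(z)=0$, then $A_r(z)\to0$ and we are done. Since $\nabla f=0$ a.e.\ on $\{f=0\}$, we may otherwise assume $f(z)>0$. Uniformly on $B(z,2r)$, we have $f_r\to f(z)$ and $\nabla f_r\to\nabla f(z)$. Hence $w_r(z+r\,\cdot)\to1$ in $L^1(B(0,2))$. Substitute $x=z+r\xi$ and $y=x+r\eta$. Then $(f_r(y)-f_r(x))/r\to\nabla f(z)\cdot\eta$ uniformly for $|\xi|,|\eta|\le1$, and so
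\[
e_r(z)\to\frac12\int_{|\eta|\le1}(\nabla f(z)\cdot\eta)^2d\eta=\kappa_d|\nabla f(z)|^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{converse1}}

Throughout the proof, $r\to0$ along a sequence with $\En_r\le Mr^3$, where $M>0$ is fixed. Put $\ell(\lambda)=\min\{1/2,10^{-14}\lambda^3/M\}$. The main task is to show that $f$ cannot drop to zero abruptly.

\medskip\noindent
{\bf Claim.} \emph{Let $x_0$ be a Lebesgue point with $f(x_0)=\lambda>0$. On each side of $x_0$ there is an interval with endpoint $x_0$ and mass $\ell(\lambda)$ on which $f\ge\lambda/2$ a.e.}
\medskip

By translation and reflection, it suffices to treat the right side of $x_0=0$. Steps 1--3 do this by tracking a quantity that would be exactly conserved if $p$ were equal to $2\lambda r$ on the support of $\mu$. Write $\ell=\ell(\lambda)$ and $s=\lambda r$.

\medskip\noindent
{\bf Step 1: quantile coordinates.}
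If $\X=\T^1$, extend $f$ periodically to $\R$. Let $F(x)=\int_0^xf$, and let $\mathcal I$ be the interior of the range of $F$. The function $Q(u)=\inf\{x:F(x)\ge u\}$ on $\mathcal I$ is nondecreasing and carries Lebesgue measure to $f(x)\,dx$. It satisfies $F(Q(u))=u$ and $Q(0)=0$.

Let $W(u,v)=1$ if $u,v\in\mathcal I$ and $|Q(u)-Q(v)|\le r$, and let $W(u,v)=0$ otherwise. If $W(u,v)=1$ with $u<v$, then $W=1$ on $[u,v]^2$. For $u\in\mathcal I$, put
\[
a(u)=F(Q(u)+r)-u,\qquad b(u)=u-F(Q(u)-r),
\]
and put $a=b=0$ outside $\mathcal I$. Let $P=a+b$. For $u\in\mathcal I$ we have $P(u)=p(Q(u))$, and $\{v:W(u,v)=1\}$ is an interval with endpoints $u-b(u)$ and $u+a(u)$. Both endpoints are nondecreasing in $u$. Since $\phi(t)\ge t^2$, every interval $J\subset\mathcal I$ of length at most $1$ satisfies
\begin{equation}\label{logenergy}
\iint_{J^2}W(u,v)\big(\log P(u)-\log P(v)\big)^2du\,dv\le2Mr^3 .
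\end{equation}

Define
\[
\chi(t)=\iint_{u<t<v}W(u,v)\,du\,dv,\qquad G(t)=\iint_{u<t<v}(v-u-s)\big(W(u,v)-I[v-u\le s]\big)du\,dv .
\]
Then $0\le\chi\le ab$, and the integrand of $G$ is nonnegative. For continuous $\psi$, Fubini's theorem shows that $t\mapsto\iint_{u<t<v}\psi(v-u)W(u,v)\,du\,dv$ is Lipschitz, with a.e.\ derivative $\int_0^{a(t)}\psi-\int_0^{b(t)}\psi$. Therefore, almost everywhere,
\begin{equation}\label{conserved}
\chi'=a-b,\qquad G'=\tfrac12(a^2-b^2)-s(a-b)=\tfrac12\chi'\,(P-2s).
\end{equation}

By \eqref{leb}, $a/s\to1$ and $b/s\to1$ uniformly on $[-2s,2s]$. For small $r$, the integrand of $G(0)$ thus vanishes when $u<-2s$, and
\begin{equation}\label{start}
G(0)\le\frac12\int_{-2s}^0(a(u)-s)^2du=o(s^3).
\end{equation}
We also have the implication
\begin{equation}\label{clique}
G(t)\le s^3/300\quad\Longrightarrow\quad W(t-s/4,\,t+s/4)=1 .
\end{equation}
Indeed, if the conclusion fails, then $W=0$ on $[t-3s/8,t-s/4]\times[t+s/4,t+3s/8]$. The integrand of $G(t)$ is at least $s/4$ on this square, so $G(t)\ge s^3/256$.

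Let $T$ be the largest number in $[0,\ell]$ such that $G\le s^3/300$ on $[0,T]$. For small $r$, it exists and is positive by \eqref{start}. We shall show that $T=\ell$.

\medskip\noindent
{\bf Step 2: bound the variation of $P$ on $[0,T]$.}
Let $h=s/8$, $N=\lceil T/h\rceil$ and $J_j=[jh,(j+1)h]$. For $-1\le j\le N-1$, applying \eqref{clique} at $t=\max\{jh,0\}$ shows that $W=1$ on $(J_j\cup J_{j+1})^2$. For these $j$, put
\[
\sigma_j=h^{-2}\iint_{(J_j\cup J_{j+1})^2}|\log P(u)-\log P(v)|\,du\,dv,\qquad \sigma=\sum_{j=-1}^{N-1}\sigma_j .
\]
Almost every point lies in at most two of these squares. So \eqref{logenergy} and the Cauchy--Schwarz inequality give $\sum_j\sigma_j^2\le16Mr^3/h^2$. For small $r$ we have $N+1\le2\ell/h$, and hence
\[
\sigma^2\le32\,\ell Mr^3/h^3=2^{14}\ell M/\lambda^3,\qquad\text{so that}\qquad\sigma\le10^{-4}.
\]
Let $\pi_j=\exp(h^{-1}\int_{J_j}\log P)$. Then $\pi_0=2s(1+o(1))$, and
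\[
|\log\pi_{j+1}-\log\pi_j|\le\sigma_j,\qquad\int_{J_j}|\log P-\log\pi_j|\le h\sigma_j .
\]
In particular $\pi_j\le3s$ for $-1\le j\le N$.

Let $u\in J_j$ with $0\le j\le N-1$. Since $u+a(u)$ is nondecreasing, $P\ge a(u)-2h$ on $J_{j+1}$. Hence $a(u)\le\pi_{j+1}+2h\le4s$. In the same way, $b(u)\le\pi_{j-1}+2h\le4s$. On $[0,Nh]$ we therefore have $P\le8s$, $|\chi'|\le4s$ and $0\le\chi\le16s^2$. By the mean value theorem,
\begin{equation}\label{variation}
|\pi_{j+1}-\pi_j|\le3s\sigma_j,\qquad\int_{J_j}|P-\pi_j|\le8sh\sigma_j=s^2\sigma_j\qquad(0\le j\le N-1).
\end{equation}

\medskip\noindent
{\bf Step 3: prove the Claim.}
By \eqref{conserved} and summation by parts,
\begin{align*}
2\big(G(T)-G(0)\big)&=\sum_{j=0}^{N-1}\int_{J_j\cap[0,T]}\chi'\,(P-\pi_j)+(\pi_0-2s)\big(\chi(T)-\chi(0)\big)\\
&\quad+\sum_{j=1}^{N-1}(\pi_j-\pi_{j-1})\big(\chi(T)-\chi(jh)\big).
\end{align*}
By \eqref{variation}, the three terms are at most $4\sigma s^3$, $o(s^3)$ and $48\sigma s^3$. With \eqref{start}, this gives $G(T)\le(26\sigma+o(1))s^3<s^3/300$ for small $r$. As $G$ is continuous, $T=\ell$.

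Now \eqref{clique} gives $[0,\ell]\subset\mathcal I$ and $Q(t+s/4)-Q(t-s/4)\le r$ for all $t\in[0,\ell]$. Thus $Q(v)-Q(u)\le(2(v-u)/s+2)r$ for $0\le u<v\le\ell$. Letting $r\to0$, we see that $Q$ is Lipschitz on $[0,\ell]$ with constant $2/\lambda$. So $Q$ maps $[0,\ell]$ onto $[0,Q(\ell)]$, an interval of mass $\ell$, and $F(y)-F(x)\ge\lambda(y-x)/2$ for $x<y$ in this interval. This proves the Claim.

\medskip\noindent
{\bf Step 4: show that $f'\in L^2$.}
Let $\Omega\subset\X$ be the union of the open intervals on which $f$ has a positive essential infimum. By the Claim, $f=0$ a.e.\ outside $\Omega$.

Let $U$ be open with compact closure in $\Omega$. Near $\overline U$, the functions $f$ and $f_r$ are bounded away from zero, and $\log f_r\to\log f$ in $L^1$. On $U\times(-1,1)$, put $\xi_r(x,z)=(\log f_r(x+rz)-\log f_r(x))/r$. By \eqref{energy} and $\phi(t)\ge t^2$,
\begin{equation}\label{xi}
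\frac12\int_U\int_{-1}^1\xi_r(x,z)^2f(x)f(x+rz)\,dz\,dx\le M .
\end{equation}
So $\xi_r$ is bounded in $L^2$. Moving the difference quotient onto a test function shows that $\xi_r\to z\,(\log f)'(x)$ in distributions. Hence $(\log f)'\in L^2(U)$, and the convergence is weak in $L^2$. Since $U$ is arbitrary, we may take $f$ continuous and positive on $\Omega$. Then $f(x+rz)\to f(x)$ uniformly on $U\times(-1,1)$, and weak lower semicontinuity in \eqref{xi} gives $\int_U(f')^2\le3M$. Thus $\int_\Omega(f')^2\le3M$.

If $\Omega=\X$, we are done. Otherwise let $J$ be a component of $\Omega$, and let $x\in J$ tend to a finite endpoint of $J$. The intervals given by the Claim at $x$ have their interiors in $J$. So $\ell(f(x))$ is at most the mass between $x$ and that endpoint, and hence $f(x)\to0$. Consequently, the distributional derivative of $fI[\,\cdot\in J]$ on $\X$ is $f'I[\,\cdot\in J]$. Summing over the components shows that $f'\in L^2(\X)$. \qed

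\subsection{Proof of Lemma \ref{conversed}}

Suppose $f\le L$ and $\En_s\le Ms^{d+2}$ for all small $s$. If $\X=\T^d$, regard $f$ also as a periodic function on $\R^d$.

\medskip\noindent
{\bf Step 1: small local energy forces nearly constant averages.}
For $g:\R^d\to[0,L]$ and $R>1$, put
\[
\mathcal J_R(g)=\int_{1/R}^R\iint_{|x|,|y|\le R,\ |x-y|\le s}(g_s(x)-g_s(y))^2g(x)g(y)\,dx\,dy\,ds .
\]
Fix $\lambda>0$. We claim that for some $R$ the following holds. If $\mathcal J_R(g)\le1/R$, then there is a number $\beta$ within $\lambda/4$ of all the values $g_1(x)$, $|x|\le1$, and of all the averages of $g$ over axis-parallel cubes of side $1/(2d)$ contained in $B(0,1)$.

If not, take a counterexample $g^{(k)}$ for each integer $R=k\ge2$, and pass to a subsequence converging weak-$*$ in $L^\infty$ to some $g$. Averages over translates of a fixed ball or cube are equi-Lipschitz, so they converge locally uniformly. It is therefore enough to show that $g$ is constant.

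The products $g^{(k)}(x)g^{(k)}(y)$ converge weak-$*$ to $g(x)g(y)$, so $\mathcal J_R(g)=0$ for every $R$. Let $A$ be the support of the measure $g(x)\,dx$. By continuity, $g_s(x)=g_s(y)$ whenever $x,y\in A$ and $s>|x-y|$. The real analytic function
\[
\Psi(x)=\int e^{-|x-y|^2}g(y)\,dy=\int_0^\infty2se^{-s^2}v_s\,g_s(x)\,ds
\]
thus satisfies $|\Psi(x)-\Psi(y)|\le CL|x-y|^{d+2}$ on $A$. Hence $\nabla\Psi=0$ at every density point of $A$. Unless $g=0$ a.e., these points form a set of positive measure, and so $\Psi$ is constant by analyticity. The Fourier transform of a Gaussian has no zeros, so $g$ is constant. This proves the claim.

\medskip\noindent
{\bf Step 2: approximate $(f-\lambda)_+$ by step functions.}
Let $r\to0$ with $1/r$ an integer, and tile $\X$ by grid cubes of side $h=r/(2d)$. The union of two cubes sharing a face has diameter at most $r$. Call the cube with center $z$ \emph{bad} if $\mathcal J_R(f(z+r\,\cdot))>1/R$, and \emph{good} otherwise. The balls $B(z,Rr)$ have bounded overlap and $f\le Lw_{rs}$ a.e., so \eqref{energy2} gives
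\[
\sum_z\mathcal J_R(f(z+r\,\cdot))=O(r^{-2d})\int_{1/R}^R\En_{rs}\,ds=O(r^{2-d}).
\]
Here the implied constants may depend on $d,R,L,M$. The bad cubes therefore have total volume $O(r^2)$.

For a cube $Q$, let $\pi_Q=\mu(Q)^{-1}\int_Qf_r\,d\mu$, with $\pi_Q=0$ if $\mu(Q)=0$. Let $u^{(r)}$ be the function equal to $(\pi_Q-\lambda)_+$ on each $Q$. By \eqref{leb}, $u^{(r)}\to(f-\lambda)_+$ boundedly and a.e.

Let $Q$ be good, with associated number $\beta$, and let $Q'$ share a face with $Q$. If $\beta\le3\lambda/4$, then $u^{(r)}=0$ on $Q\cup Q'$. Otherwise $\mu(Q),\mu(Q')\ge\frac23\beta h^d$, and $f_r\le\frac43\beta$ on $Q\cup Q'$. In this case Jensen's inequality gives
\[
(\pi_Q-\pi_{Q'})^2\le4h^{-2d}\iint_{Q\times Q'}(f_r(x)-f_r(y))^2w_r(x)w_r(y)\,dx\,dy .
\]
Consider the difference quotient of $u^{(r)}$ with step $h$ in the $i$th coordinate. On the good cubes, its squared $L^2$ norm is at most $8h^{-d-2}\En_r\le CM$. On the bad cubes it is bounded by $L/h$, so its $L^1$ norm there is $O(r)$. Passing to the limit in distributions, we get $\int|\partial_i(f-\lambda)_+|^2\le CM$. The constant does not depend on $\lambda$, and letting $\lambda\to0$ gives $\nabla f\in L^2(\X)$. \qed

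\end{document}
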